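# A SHARP CONSISTENCY THRESHOLD FOR ROLPH'S MOMENT PRIORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $\mathcal G$ be the set of distributions on $[0,1]$, with the weak topology. Let $\mathcal Q=\{q_x: x=1,2,\dots\}$ be a family of continuous non-negative functions on $[0,1]$ with $\sum_xq_x(t)\le1$, and write
$$q_x(G)=\int_0^1q_x(t)\,dG(t).$$
We assume that $\mathcal Q$ is identifiable, so that these numbers determine $G$. The observations $X_1,X_2,\dots$ are independent with frequency function $q_x^0=q_x(G_0)$, where $\sum q_x^0=1$. We call such a pair $(\mathcal Q,G_0)$ a *model*. (The inequality is allowed in order to include the geometric family, which vanishes at $t=1$.) A prior on $\mathcal G$ is *consistent* in a model if the posterior probability of each neighborhood of $G_0$ tends to one almost surely.

Rolph [15] constructed priors on $\mathcal G$ by drawing the moments $m_1,m_2,\dots$ of $G$ in succession. Fix everywhere positive densities $h_1,h_2,\dots$ on $[0,1]$. Given the earlier moments, $m_i$ is confined to an interval, and it is drawn from $h_i$ conditioned on that interval. Call the resulting prior $\xi$, and write $\nu$ for the case of uniform $h_i$. Theorem 6 of [15] asserts that every such $\xi$ is consistent. Its proof rests on Theorem 2 of that paper, where the posterior given truncated observations is treated as a marginal of the posterior given the full observations. We show that the assertion is false, and determine in two directions exactly how much of it is true.

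The main result concerns the densities. For a sequence $M=(M_i)$ of non-negative numbers, let $\mathcal C(M)$ consist of the priors $\xi$ with
$$|\log h_i(u)-\log h_i(v)|\le M_i4^{i-1}|u-v|\qquad\text{for all }i,u,v.\tag{1}$$
*Every prior in $\mathcal C(M)$ is consistent in every model if and only if*
$$M_1+\dots+M_k=O(k).\tag{2}$$
Thus Lipschitz constants $4^i$ are always harmless, and $4^i\log\log i$ are not. When (2) fails, we construct a polynomial family, depending on $M$, and a prior in $\mathcal C(M)$ equivalent to $\nu$. The true mixing distribution is the arcsine law, but the posterior concentrates at the point mass $\delta_1$. This happens along a subsequence of sample sizes, and along the whole sequence if $M_i\to\infty$.

The second result concerns Rolph's example of geometric mixtures, with the $h_i$ unrestricted. There *every $\xi$ is consistent if and only if the observations have a finite mean.*

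Freedman [3], [4] showed that full support does not imply consistency. Counterexamples built by mixing tail-free or Dirichlet priors are in [5] and [11]. These concern direct sampling from the unknown distribution, and do not decide the question for Rolph's priors. Meeden [12] studied Bayes estimation of mixing distributions on the half line. The standard positive result is the theorem of Schwartz [16], which requires positive prior mass on Kullback–Leibler neighborhoods. It cannot locate the threshold (2), because its hypothesis is the same for equivalent priors, and we find priors equivalent to $\nu$ on both sides. We rely instead on the connection between canonical moments and Dirichlet processes found by Nakano, Trinh and Trinh [13].

The reason for the threshold is as follows. The interval available to $m_i$ has length at most $4^{1-i}$. Under $\nu$ it is exponentially shorter than this, so $h_i$ is almost constant on it. But rare observations can force $G$ to have about $k$ well spread atoms. The first $k$ intervals then stay long, and the $h_i$ can change the log posterior by an amount proportional to $M_1+\dots+M_k$. Since $k/n$ can tend to zero as slowly as we please, any superlinear growth of this sum can outweigh the log likelihood of $n$ observations.

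Section 2 bounds the lengths of the intervals from above, and Section 3 proves that (2) is sufficient. Section 4 bounds the lengths from below and constructs the counterexample. Section 5 treats geometric mixtures, and Section 6 contains two remarks.

**2. Canonical moments and the uniform prior.** Let $[\underline m_i,\underline m_i+d_i]$ be the range of $m_i$ given the earlier moments. The canonical moments are $p_i=(m_i-\underline m_i)/d_i$. Put $D_i=4^{i-1}d_i$. Skibinsky's formula (see [1]) states that
$$D_1=1,\qquad D_{i+1}=4p_i(1-p_i)D_i\le D_i.\tag{3}$$
Under $\nu$ the $p_i$ are independent and uniform on $(0,1)$. Every $\xi$ has full support in $\mathcal G$, since it gives $(m_1,\dots,m_i)$ a positive density on the interior of the moment space.

Let $\sigma$ be the conjugation invariant distribution on the unit circle which is carried to $G$ by $e^{i\theta}\mapsto(1+\cos\theta)/2$. Its Verblunsky coefficients are the numbers $2p_i-1$ ([1], Chapter 9; [6], Section 4.3). Its Toeplitz determinant of order $k$ is therefore $D_1\cdots D_k$, and Heine's formula gives
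$$D_1\cdots D_k=\frac1{k!}\int V(z)^2\,d\sigma(z_1)\cdots d\sigma(z_k),\qquad V(z)=\prod_{a<b}|z_a-z_b|.\tag{4}$$
By Hadamard's inequality $V^2\le k^k$, with equality for equally spaced points.

Our first lemma is a boundary case of Theorem 4.4 of [13], and we follow the approach of that paper.

LEMMA 1. *The prior $\nu$ is a Dirichlet process whose parameter $\alpha$ is a probability measure with support $[0,1]$.*

PROOF. We use a result of Killip and Nenciu [10], in the form of Lemma 4.7 of [6] with $\beta=2/r$. It provides a random distribution $G_r$ on $r$ points with two properties. The weights are Dirichlet$(1/r,\dots,1/r)$ and independent of the points. The canonical moments $p_i$, $i<2r$, are independent Beta$(1-i/2r,\,1-i/2r)$ variables.

By the second property the law of $G_r$ tends to $\nu$. By the first, given the points, $G_r$ is a Dirichlet process whose parameter is their empirical distribution $\alpha_r$.

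The points are the eigenvalues of the tridiagonal Jacobi matrix of $G_r$. The entries in row $l$ of this matrix are bounded by one and depend only on the $p_i$ with $|i-2l|\le4$. Each fixed moment of $\alpha_r$ is a normalized trace of a power of the matrix, and so has variance $O(1/r)$. Also $E\alpha_r=EG_r\to\alpha:=\int G\,d\nu(G)$. Hence $\alpha_r\to\alpha$ in probability. The Dirichlet process is weakly continuous in its parameter ([7], Chapter 4), which identifies $\nu$. Since $\nu$ has full support, so does $\alpha$. Q.E.D.

We shall use three standard properties of this process ([2], [17], [7]).

(A) For each $r$, a draw from $\nu$ can be written
$$G=\sum_{l=1}^r(\rho_{l-1}-\rho_l)\delta_{\theta_l}+\rho_rG'.$$
Here $\rho_0=1$, the ratios $\rho_l/\rho_{l-1}$ are uniform on $(0,1)$, the $\theta_l$ have law $\alpha$, and $G'$ has law $\nu$, all independently.

(B) Introduce latent variables $T_i$, drawn independently from $G$, with $X_i$ drawn from $q_\cdot(T_i)$. Given $T_1,\dots,T_n$, the distribution $G$ is independent of $X_1,\dots,X_n$ and can be written
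$$G=w_0G'+\sum_{i=1}^nw_i\delta_{T_i}.$$
Here $(w_0,\dots,w_n)$ is uniform on the simplex, and $G'$ is an independent draw from $\nu$. In particular $P(w_0\ge1-u)=u^n$.

(C) The $T_i$ are exchangeable. Given its predecessors, $T_i$ is a fresh draw from $\alpha$ with probability $1/i$, and otherwise copies one of them at random.

Let $K$ be the number of distinct values among $T_1,\dots,T_n$. The following quantity measures how long the moment intervals stay near their maximal length:
$$N=N(G)=\sup\{i:D_i\ge i^{-3}\}.$$
Below, $C$ denotes a constant which may change from line to line.

LEMMA 2. *There is an absolute constant $C$ such that, for all $n\ge0$ and $k\ge\max(1,8K)$,*
$$P(N\ge k\mid T_1,\dots,T_n)\le Ck^{-k/9}.$$

PROOF. Put $r=\lfloor k/8\rfloor$ and apply (A) to the $G'$ in (B). This shows that $G$ has mass at most $\rho_r$ outside a set of at most $k/4$ points. So $\sigma$ has mass at most $\rho_r$ outside a set of at most $k/2$ points. The integrand in (4) vanishes unless at least $k/2$ of the $z_a$ lie outside this set. Therefore
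$$D_k^k\le D_1\cdots D_k\le (k^k/k!)\,2^k\rho_r^{k/2},$$
and $D_k\le2e\rho_r^{1/2}$. Since $-\log\rho_r$ has the gamma distribution with shape $r$,
$$P(D_k\ge k^{-3}\mid T_1,\dots,T_n)\le[2\log(2ek^3)]^r/r!\le Ck^{-k/9}.$$
Now sum over the indices from $k$ on. Q.E.D.

Under $\xi$, the conditional density of $p_i$ given its predecessors is
$$f_i(p)=h_i(\underline m_i+pd_i)\Big/\int_0^1h_i(\underline m_i+ud_i)\,du.$$
If (1) holds, then $\log f_i$ has Lipschitz constant at most $M_iD_i$ and vanishes somewhere. Hence $|\log f_i|\le M_iD_i$. Write $S_k=M_1+\dots+M_k$.

LEMMA 3. *Suppose $S_k=O(k\sqrt{\log k})$ and $\xi\in\mathcal C(M)$. Then $\xi$ has density $R=\prod_if_i(p_i)$ with respect to $\nu$, and*
$$\sum_{i>N}M_iD_i\le C,\qquad|\log R|\le S_N+C.\tag{5}$$
*Both $R$ and $1/R$ have finite moments of every order under $\nu$.*

PROOF. The series $\sum M_ii^{-3}$ converges. This gives (5), and the same bound for each partial product of $R$. By Lemma 2 with $n=0$, the function $\exp(aS_N)$ is $\nu$-integrable for every $a$. The $j$th partial product is the density of $\xi$ with respect to $\nu$ on the first $j$ moments, so dominated convergence completes the proof. Q.E.D.

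**3. Consistency.** Let $\ell_n(G)=\prod_{i\le n}q_{X_i}(G)$. Write $\xi_n$ for the posterior under $\xi$. Write $\nu_n$ for the joint posterior of $(G,T_1,\dots,T_n)$ under $\nu$, and $E_n$ for expectation under $\nu_n$. In the situation of Lemma 3,
$$\xi_n(A)=E_n(R1_A)/E_nR.\tag{6}$$

THEOREM 1. *Suppose (2) holds and $\xi\in\mathcal C(M)$. In every model, and for every neighborhood $U$ of $G_0$, there is a $c>0$ such that almost surely $\xi_n(U^c)\le e^{-cn}$ for all large $n$.*

We first treat $\nu$ itself. The device of averaging a competing distribution with the true one comes from the theory of maximum likelihood in convex models; see Pfanzagl [14]. Property (A) lets us carry out the averaging inside the prior.

LEMMA 4. *The conclusion of Theorem 1 holds for $\nu$.*

PROOF. Take $U$ open. By identifiability and the compactness of $U^c$, there are $c>0$ and $J$ such that
$$\sum_{x\le J}\Big(\sqrt{q_x^0}-\sqrt{q_x(G')}\Big)^2\ge10c\quad\text{for all }G'\notin U,\qquad\epsilon:=\sum_{x>J}q_x^0\le c.$$
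Approximate $G_0/2$ by a measure with $r$ atoms, and use (A). Since $\alpha$ has full support, there is an event $B$ of positive probability, independent of $G'$, on which
$$\rho_r\ge e^{-c}/2,\qquad\sum_{l\le r}(\rho_{l-1}-\rho_l)q_x(\theta_l)\ge e^{-c}q_x^0/2\quad(x\le J).$$

For $x$ with $q_x^0>0$, put $g_x=(q_x(G')/q_x^0)^{1/2}$ if $x\le J$, and $g_x=2$ if $x>J$. On $B$, the inequality of the arithmetic and geometric means gives
$$q_x(G')\le e^cg_x\,q_x(G)\le e^{c+g_x-1}q_x(G).$$
Almost surely, $n^{-1}\sum_i(g_{X_i}-1)$ converges uniformly in $G'$ to
$$\sum_{x\le J}\Big(\sqrt{q_x^0q_x(G')}-q_x^0\Big)+\epsilon.$$
For $G'\notin U$ this limit is at most $-5c+3\epsilon/2\le-7c/2$. So for large $n$ we have $\ell_n(G')\le e^{-2cn}\ell_n(G)$ on $B\cap\{G'\notin U\}$. Both $G$ and $G'$ have law $\nu$, and integration gives $P(B)\,\nu_n(U^c)\le e^{-2cn}$. Q.E.D.

LEMMA 5. *In every model and for every $a>0$, almost surely $E_ne^{aN}=e^{o(n)}$.*

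PROOF. By Lemma 2 and (B), $E_ne^{aN}\le C_aE_ne^{8aK}$. It therefore suffices to prove the assertion with $K$ in place of $N$.

Fix $J$, let $I=\{i\le n:X_i>J\}$, and condition on $T_I=(T_i)_{i\in I}$. The posterior law of the remaining $T_i$ has density $W/E(W\mid T_I)$ with respect to their conditional prior law, where $W=\prod_{i\notin I}q_{X_i}(T_i)\le1$.

Choose $b\in(0,1)$ smaller than every positive $q_x^0$ with $x\le J$. Let $\kappa>0$ be the $\nu$-probability that $q_x(G')>b$ for all these $x$. Applying (B) to $T_I$ and restricting to $w_0\ge1/2$, we get
$$E(W\mid T_I)=E\Big(\prod_{i\notin I}q_{X_i}(G)\Bigm|T_I\Big)\ge\kappa\,2^{-n}(b/2)^n.$$
The density is thus at most $e^{C_Jn}$.

Now $K\le|I|+K'$, where $K'$ counts the new values among the remaining $T_i$. By (C), the conditional prior expectation of $e^{uK'}$ is at most $\prod_{i\le n}(1+e^u/i)\le\exp\{e^u(1+\log n)\}$ for $u>0$. For any $s>1$, Hölder's inequality then yields
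$$E_ne^{aK}\le e^{a|I|}\exp\{[C_Jn+e^{sa}(1+\log n)]/s\}.$$
Hence, almost surely,
$$\limsup n^{-1}\log E_ne^{aK}\le a\sum_{x>J}q_x^0+C_J/s.$$
Let $s\to\infty$ and then $J\to\infty$. Q.E.D.

PROOF OF THEOREM 1. By (2) and (5), $|\log R|\le aN$ for some $a$. Apply the Cauchy–Schwarz inequality to the numerator of (6) and Jensen's inequality to the denominator. This gives
$$\xi_n(U^c)\le\nu_n(U^c)^{1/2}\,(E_ne^{2aN})^{1/2}\,E_ne^{aN},$$
and Lemmas 4 and 5 finish the proof. Q.E.D.

**4. Inconsistency beyond the threshold.** In this section $G_0$ is the arcsine law, with density $1/(\pi\sqrt{t(1-t)})$.

THEOREM 2. *Suppose (2) fails. Then there are an identifiable family of polynomials $q_x$ with $\sum_xq_x(t)\equiv1$, and a prior $\xi\in\mathcal C(M)$ with infinitely differentiable $h_i$, such that:*

(a) *$\xi$ is equivalent to $\nu$, and both $d\xi/d\nu$ and its reciprocal have finite moments of every order under $\nu$;*

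(b) *when $G_0$ is the arcsine law, almost surely $\xi_n\{G:m_1(G)\le b\}\to0$ for every $b<1$, as $n\to\infty$ through a fixed subsequence.*

*If $M_i\to\infty$, the convergence in (b) holds along the whole sequence.*

In particular the posterior mean of $m_1$ tends to $1$ along these sample sizes, although its true value is $1/2$. Rolph's estimate of $G_0$ has this posterior mean as its first moment, and so tends to $\delta_1$.

We need three lemmas. The first two show that well spread atoms keep $D_i$ large. The third finds such atoms in a random sample whose size is only a constant multiple of their number. Requiring a sample point in each of $k$ prescribed intervals would cost a factor $\log k$ and miss the threshold.

LEMMA 6. *Let $m\ge2$ be an integer, and let $(y_a)_{a\in\mathbb Z}$ satisfy $y_{a+m}=y_a+m$ and $y_{a+1}-y_a\ge1/4$. Put $u_a=y_a-a+1/2$ and $z_a=\exp(2\pi iy_a/m)$. Then, with an absolute constant $C$,*
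$$V(z_1,\dots,z_m)^2\ge m^m\exp\Big(-C\sum_{a=1}^mu_a^2\Big).$$

PROOF. With $\phi(y)=\log(2\sin(\pi y/m))$ we have
$$\log V^2=\sum_{j=1}^{m-1}\sum_{a=1}^m\phi(j+u_{a+j}-u_a).$$
Both $j$ and $j+u_{a+j}-u_a=y_{a+j}-y_a$ lie in $[j/4,\,m-(m-j)/4]$. On this interval $|\phi''|\le4\pi^2/\min(j,m-j)^2$.

Expand each term about $j$. The constant terms add up to $m\log m$, the value for equally spaced points. The linear terms cancel on summing over $a$, because $u$ is periodic. For each $j$ the remainders total at most $8\pi^2\min(j,m-j)^{-2}\sum u_a^2$ in absolute value. Summing over $j$ gives the result. Q.E.D.

For a given $k$, use the coordinate $y\in[0,k]$ defined by $t=(1+\cos(\pi y/k))/2$. Under $G_0$ it is uniformly distributed. Call $[l-1,l]$ the $l$th *cell*, and call the intervals
$$[j/2+1/8,\ j/2+3/8],\qquad j=0,\dots,2k-1,$$
the *windows of order $k$*. Each cell contains two windows. Distinct windows $W_1,\dots,W_k$ form a *good system* if $W_l$ lies in cell $c(l)$ and $\sum_l(c(l)-l)^2\le k$.

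LEMMA 7. *There is an absolute constant $c_0>0$ with the following property. If $W_1,\dots,W_k$ is a good system and $G$ has an atom of mass at least $v_l$ in each $W_l$, then*
$$D_{k+1}\ge c_0\Big(\prod_{l=1}^kkv_l\Big)^{2/k}.$$

PROOF. The coordinates $y_l$ of the atoms satisfy $|y_l-l+1/2|\le|c(l)-l|+1/2$, so $\sum(y_l-l+1/2)^2\le3k$. Arranging the $y_l$ in increasing order does not increase this sum. Put $y_{2k+1-l}=2k-y_l$ and extend as in Lemma 6 with $m=2k$. The spacing of the windows makes every gap at least $1/4$, and $\sum_{a\le2k}u_a^2\le6k$.

The measure $\sigma$ divides each atom equally between two conjugate points $z_a$. Keeping only the permutations of these $2k$ points in (4), we obtain
$$D_1\cdots D_{2k}\ge(2k)^{2k}e^{-Ck}\prod_l(v_l/2)^2=e^{-Ck}\prod_l(kv_l)^2.$$
By (3) the left side is at most $D_{k+1}^k$. Q.E.D.

LEMMA 8. *Suppose that each of $n$ independent, identically distributed trials marks at most one window of order $k$, and marks any given window with probability at least $4/n$. Then the marked windows include a good system with probability at least $1-C/k$, where $C$ is absolute.*

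PROOF. Call a block of $j$ consecutive cells *deficient* if it contains fewer than $j$ marked windows. Then some $j$ of its $2j$ windows are unmarked, so this event has probability at most $\zeta^j$, where $\zeta=4e^{-4}$. Let $Y$ be the sum of the cubes of the lengths of all deficient blocks. Then
$$EY\le k\sum_jj^3\zeta^j<k/2.$$
Multinomial counts are negatively associated [8], so the indicators of deficiency for disjoint blocks have non-positive covariance. Counting the intersecting pairs of blocks gives
$$\operatorname{Var}Y\le k\sum_{j,j'}(j+j')j^3j'^3\zeta^{(j+j')/2}\le Ck.$$
Thus $Y<k$ with probability at least $1-C/k$.

Suppose $Y<k$. Let $r_l$ be the length of the longest deficient block containing cell $l$, or $0$ if there is none. A block of length $j$ plays this role for at most $j$ cells, so $\sum r_l^2\le Y<k$. In particular $r_l<k$, and we can choose a block $B_l$ of $r_l+1$ cells containing cell $l$.

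For any set $A$ of indices, split $\bigcup_{l\in A}B_l$ into maximal blocks. Each of these contains some $B_l$, and is therefore not deficient. So the union contains at least as many marked windows as cells, and hence at least $|A|$ of them. By Hall's marriage theorem there are distinct marked windows $W_l\subset B_l$. Since $|c(l)-l|\le r_l$, they form a good system. Q.E.D.

PROOF OF THEOREM 2. We may decrease the $M_i$. Replace them successively by
$$M_k'=\min\Big\{M_k,\ k\sqrt{\log k}-\sum_{i<k}M_i'\Big\}.$$
If $M_k'<M_k$ infinitely often, the new partial sums equal $k\sqrt{\log k}$ infinitely often. Otherwise they differ from the old ones by a bounded amount. In both cases (2) still fails. Also $M_k'\ge\min(M_k,\sqrt{\log k})$, so the property $M_k\to\infty$ is preserved. We may thus assume $S_k\le k\sqrt{\log k}$, and then (a) holds for all of $\mathcal C(M)$ by Lemma 3.

Since $S_k$ is non-decreasing, there is an infinite set $\mathcal K\subset\{2,4,8,\dots\}$ along which $S_k/k\to\infty$. If $M_i\to\infty$, take $\mathcal K=\{2,4,8,\dots\}$.

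*Choice of constants.* For $s=1,2,\dots$ put
$$\tau_s=\pi^{-1}\exp(-s2^{s+10}),\qquad\epsilon_s=c_0(2^{-s-9}\tau_s)^2.$$
Choose powers of two $J_1<J_2<\cdots$ increasing so fast that
$$\epsilon_sS_k/k\ge s2^{s+11}\qquad\text{whenever }s\ge2,\ k\in\mathcal K,\ 8k>J_{s-1}.\tag{7}$$
Let $s(k)$ be the least $s$ with $8k\le J_s$, and put $n(k)=2^{s(k)+7}k$. We shall prove (b) as $n\to\infty$ subject to
$$n(k)\le n\le4n(k),\qquad k\in\mathcal K.\tag{8}$$
We have $s(2k)\le s(k)+1$, and so $n(2k)\le4n(k)$. When $\mathcal K=\{2,4,8,\dots\}$, the ranges (8) therefore cover all large $n$. Under (8), with $s=s(k)$,
$$s\to\infty,\qquad 2^s\le n\le2^{s+9}k\le2^{s+6}J_s.\tag{9}$$

*The family.* Divide $[0,1]$ into intervals $I_{s,j}$, $1\le j\le J_s$, of equal $G_0$-probability. Choose $\eta_s>0$ so that $n^2\eta_s\le e^{-sn}$ for $1\le n\le2^{s+6}J_s$. There are positive polynomials $q_{s,j}$ such that
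$$\sum_jq_{s,j}\le2^{-s-1},\qquad q_{s,j}(G_0)\ge2^{-s-3}/J_s,\qquad\sup_{t\notin I_{s,j}}q_{s,j}(t)\le\eta_s\,q_{s,j}(\alpha).\tag{10}$$
To see this, take a continuous function with values in $[0,2^{-s-2}]$ which vanishes outside the interior of $I_{s,j}$ and satisfies the second inequality. Its $\alpha$-integral is positive by Lemma 1. Sufficiently close polynomial approximations from above then satisfy (10).

Adjoin the polynomials $2^{-i-2}t^i$, $i\ge1$, which make the family identifiable. The sum of all the polynomials chosen so far is continuous and at most $3/4$. The remainder, like any positive continuous function, is a sum of positive polynomials: subtract a polynomial lying between one third and two thirds of it, and repeat. Adjoin these polynomials too, and label the whole family by the positive integers.

*The data keep $D_{k+1}$ large.* Let $k\in\mathcal K$ and $s=s(k)$. Up to endpoints, each window of order $k$ is a union of $J_s/4k$ of the intervals $I_{s,j}$. Say that the outcome $(s,j)$ marks the window containing $I_{s,j}$, if there is one. By (10), an observation marks a given window with probability at least $2^{-s-5}/k=4/n(k)$.

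Since $\sum_{k\in\mathcal K}1/k<\infty$, Lemma 8 and the Borel–Cantelli lemma apply. Almost surely, for all large $k\in\mathcal K$, there are observations $X_{i_1},\dots,X_{i_k}$ among the first $n(k)$ which mark a good system $W_1,\dots,W_k$. Fix such a sample sequence, and let $n$ satisfy (8).

By (C), the $\nu_n$-law of $T_i$ given the other latent variables is proportional to
$$q_{X_i}(t)\Big(\alpha+\sum_{j\ne i}\delta_{T_j}\Big)(dt).$$
So (10) gives $\nu_n(T_{i_l}\notin W_l)\le n\eta_s$. With $\nu_n$-probability at least $1-e^{-sn}$, therefore, $T_{i_l}\in W_l$ for every $l$.

The weights in (B) satisfy
$$E\prod_{l=1}^k(nw_{i_l})^{-1/2}=\frac{\pi^{k/2}\,n!}{n^{k/2}\,(n-k/2)!}\le\pi^{k/2}.$$
By Markov's inequality and (9), the probability that $\prod_lnw_{i_l}<\tau_s^k$ is at most $(\pi\tau_s)^{k/2}\le e^{-sn}$.

Outside these two exceptional events, Lemma 7 and (9) give $D_{k+1}\ge\epsilon_s$. Then $S_kD_{k+1}/4\ge sn$ by (7) and (9). Consequently
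$$E_n\exp(-S_kD_{k+1}/4)\le3e^{-sn}.\tag{11}$$

*The prior.* Put $\gamma_i=1/\min\{s\ge1:i\le2^{s+9}J_s\}$. Then $\gamma_i$ decreases to $0$ and $\gamma_i\ge1/i\ge4^{1-i}$. Under (8) we also have $\gamma_{8n}\ge1/s$, by (9). Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define the density $h_i$ by
$$(\log h_i)'(m)=-M_i4^{i-1}\chi\big((1-m)/\gamma_i\big).$$
The resulting prior $\xi$ belongs to $\mathcal C(M)$. It remains to estimate the two parts of (6).

*The numerator.* Fix $b<1$, and choose $i_0\ge2$ with $1-3\gamma_{i_0}\ge b$. Suppose $m_1(G)\le b$. For $i\ge i_0$ the range of $m_i$ lies in $[0,b]$, where $h_i$ is exponential. With $\lambda_i=M_iD_i$, therefore,
$$f_i(p)=\frac{\lambda_ie^{-\lambda_ip}}{1-e^{-\lambda_i}}\le(1+\lambda_i)e^{-\lambda_ip},$$
the fraction being read as $1$ if $\lambda_i=0$.

Put $\mu_i=M_iD_{i+1}$. By (3), $\lambda_ip_i\ge\mu_i/4$ and $1+\lambda_i\le(1+\mu_i)D_i/D_{i+1}$. Also $\log(1+\mu)\le2+\mu/8$ for all $\mu\ge0$. It follows that
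$$\log f_i(p_i)+\mu_i/8\le\begin{cases}2+\log(D_i/D_{i+1}),&i_0\le i<N,\\ \log(1+M_N),&i=N\ge i_0,\\ 2M_iD_i,&\text{otherwise.}\end{cases}$$
The logarithms in the first case sum to at most $\log(1/D_N)\le3\log N$. The second case contributes $O(\log(N+1))$, and the terms in the third have a bounded sum by (5). Since $\sum_i\mu_i\ge S_kD_{k+1}$, there is a constant $a$, depending on $b$ but not on $k$, such that
$$\log R\le aN-S_kD_{k+1}/8\qquad\text{on }\{m_1\le b\}.$$
The Cauchy–Schwarz inequality, Lemma 5 and (11) now show that, almost surely, for all large $n$ satisfying (8),
$$E_n(R1_{\{m_1\le b\}})\le e^{n-sn/2}.\tag{12}$$

*The denominator.* Suppose $m_{8n}(G)\ge1-1/s$ and $N<8n$. For $i\le8n$ we have $m_i\ge1-\gamma_i$ and $d_i\le\gamma_i$. The range of $m_i$ thus lies in $[1-2\gamma_i,1]$, where $h_i$ is constant, and so $f_i\equiv1$. The remaining factors are controlled by (5), and $R\ge e^{-C}$.

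In (B), the inequality $m_{8n}(G)\ge1-1/s$ holds whenever $w_0\ge1-1/(2s)$ and $m_1(G')\ge1-1/(16ns)$, because $m_{8n}(G')\ge m_1(G')^{8n}$. Since $m_1(G')$ is uniform,
$$\nu_n(m_{8n}\ge1-1/s)\ge(2s)^{-n}/(16ns).$$
On the other hand $K\le n$, so Lemma 2 gives $\nu_n(N\ge8n)\le C(8n)^{-8n/9}$. This is negligible in comparison, because $s\le\log_2n$. Hence $E_nR\ge(3s)^{-n}$ for large $n$.

Combining this with (6) and (12), we find that almost surely, for all large $n$ satisfying (8),
$$\xi_n(m_1\le b)\le(3s\,e^{1-s/2})^n.$$
The right side tends to zero since $s\to\infty$. Letting $b$ run through the rationals proves (b). Q.E.D.

**5. Geometric mixtures.** The family in Theorem 2 was built for the purpose. We now show that failure also occurs for the geometric family $q_x(t)=(1-t)t^{x-1}$, and identify the mixing distributions at which it can occur. Here $G_0(\{1\})=0$ and $EX_1=\int(1-t)^{-1}dG_0(t)$.

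THEOREM 3. *Consider the geometric family.*

(a) *If $EX_1<\infty$, then $\xi$ is consistent for every choice of positive densities $h_i$.*

(b) *If $EX_1=\infty$, there are constants $\beta_i\ge0$ and sample sizes $n_1<n_2<\cdots$, depending on $G_0$, such that for $h_i(m)\propto e^{-\beta_im}$,*
$$\int q_2(G)\,d\xi_{n_k}(G)\to0\quad\text{almost surely.}$$
*Since $q_2(G_0)>0$, this prior is inconsistent.*

PROOF. (a) Schwartz's theorem [16] gives consistency for each $q_x(G)$ if the sets
$$\Big\{G:\sum_xq_x^0\log(q_x^0/q_x(G))<\epsilon\Big\},\qquad\epsilon>0,$$
have positive prior probability. (Any missing mass may be assigned to an extra outcome.) Consistency for $G$ then follows from identifiability and compactness. Since $\xi$ has full support, it suffices to show that the sum tends to zero as $G\to G_0$.

This is clear if $G_0=\delta_0$. Otherwise $G_0$ charges an open interval $(u,v)$ with $0<u<v<1$. For some $\kappa>0$ and all $G$ near $G_0$, we then have $q_x(G)\ge\kappa(1-v)u^{x-1}$. So $|\log q_x(G)|\le Cx$, and dominated convergence applies.

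(b) Fix $k$ and $\beta_1,\dots,\beta_{2k-1}$. An interior point $(m_1,\dots,m_{2k-1})$ of the moment space belongs to exactly one distribution $\sum_{l\le k}v_l\delta_{t_l}$ with $0<t_1<\dots<t_k<1$ and all $v_l>0$. This is also the only distribution with these moments and $p_{2k}=0$ (see [9]). Let $\xi^{(k)}$ be its law when the moments are drawn as under $\xi$. We first prove that
$$\int q_2(G)\,d\xi_n^{(k)}(G)\to0\quad\text{almost surely as }n\to\infty.\tag{13}$$

The Jacobian of the map from points and weights to moments is a confluent Vandermonde determinant, with absolute value $\prod v_l\prod_{a<b}(t_a-t_b)^4$. So in these coordinates the density of $\xi^{(k)}$ lies between two positive multiples of
$$\prod_lv_l\ \prod_{a<b}(t_a-t_b)^4\ \prod_{i<2k}d_i^{-1}.\tag{14}$$

Let $\Phi(t)=2t/(1+t)$, and let $\Phi G$ be the image of $G$ under $\Phi$. This map changes each of $t$, $1-t$ and $|t_a-t_b|$ by a factor between $1/2$ and $2$. By formula (6) of [15], $d_i$ is a sum of two ratios of Hankel determinants of measures $\omega\,dG$, where $\omega$ is $1$, $t$, $1-t$ or $t(1-t)$. Each such determinant is a sum, over subsets of the atoms of a given size, of the positive terms $\prod v_l\omega(t_l)\prod(t_a-t_b)^2$. Hence $\Phi$ changes (14) by a factor bounded away from zero and infinity. Also $\Phi'\ge1/2$. A change of variables therefore gives a constant $c>0$, independent of the data, with
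$$\int\ell_n(G)\,d\xi^{(k)}\ge c\int\ell_n(\Phi G)\,d\xi^{(k)}.\tag{15}$$

For $\epsilon>0$, let $F$ be the compact set of distributions with at most $k$ support points and with $q_2(G)\ge\epsilon$. Each $G\in F$ has an atom in $(0,1)$; let $\tau$ be the largest such atom. The functions
$$g_x(G)=\log[2q_x(\Phi G)/q_x(G)]$$
are continuous on $F$. They are non-negative, because $q_x(\Phi(t))\ge q_x(t)/2$. As $x\to\infty$, we have $g_x(G)/x\to\log(\Phi(\tau)/\tau)>0$. Since $EX_1=\infty$, it follows that $\sum_xq_x^0g_x(G)=\infty$ for every $G\in F$.

By compactness, some partial sum of this series exceeds $2$ throughout $F$. Apply the strong law to the finitely many frequencies in that partial sum. Almost surely, for large $n$,
$$\ell_n(\Phi G)\ge e^n\ell_n(G)\qquad\text{for all }G\in F.$$
With (15) this gives $\xi_n^{(k)}(F)\le e^{-n}/c$. Since $\epsilon$ is arbitrary, (13) follows.

We finish with a diagonal argument of the kind used in [4]. Take $\beta_i=0$ for odd $i$, and suppose $\beta_1,\dots,\beta_{2k-1}$ have been chosen. By (13) there are an $n_k>n_{k-1}$ and a finite set $A_k$ of samples of size $n_k$, of probability at least $1-2^{-k}$, on which the integral in (13) is less than $1/k$.

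As $\beta_{2k}\to\infty$, the canonical moment $p_{2k}$ tends to zero in probability, while the law of the earlier moments stays fixed. By the uniqueness noted above and the compactness of $\mathcal G$, it follows that $\xi\to\xi^{(k)}$ weakly, however the later $\beta_i$ vary. For a fixed sample, the posterior mean of $q_2$ is a ratio of integrals of continuous functions, and its denominator under $\xi^{(k)}$ is positive. We can therefore choose $\beta_{2k}$ so large that $\int q_2\,d\xi_{n_k}<2/k$ on $A_k$, whatever is chosen later. The Borel–Cantelli lemma completes the proof. Q.E.D.

**6. Remarks.** Rolph left undecided whether $\nu$ always satisfies the Kullback–Leibler hypothesis of his Theorem 1. It does not, even for polynomial families. If it did so in the model of our Theorem 2, then so would the equivalent prior $\xi$, which would be consistent by Schwartz's theorem. His conclusion that $\nu$ is consistent is nevertheless correct, by Lemma 4. By Theorem 1, so is the conclusion for the procedure he recommends, that of choosing $h_1$ and $h_2$ and leaving the other densities uniform, provided $\log h_1$ and $\log h_2$ are Lipschitz.

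Condition (2) is the exact requirement for consistency in all models at once. A particular family may tolerate faster growth. The proof of Theorem 3 gives no bound on the $\beta_i$, and we have not determined the critical growth rate for the geometric family.
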